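\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ent}{\mathsf{S}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlinear stability and provable acceleration\\ of stabilised Langevin samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Runge--Kutta--Chebyshev sampler SKROCK is a standard tool for ill-conditioned Bayesian imaging problems. With $s$ evaluations of an $L$-Lipschitz gradient it takes a time step of order $s^2/L$. For Gaussian targets with condition number $\kappa$, this reduces the cost of convergence from order $\kappa$ to order $\sqrt\kappa$. This paper shows that the gain does not extend to the strongly log-concave class. At customary parameter values, SKROCK diverges almost surely on a smooth planar target with condition number at most $3$. For any fixed positive damping, the range of time steps that is stable on the whole class has length of exact order $s/L$, and no tuning improves on order $\kappa$ gradient evaluations. We then show that randomising the internal stages restores acceleration. For every smooth strongly log-concave target on $\R^d$, the resulting explicit method reaches relative entropy $\epsilon^2d$ from a cold start with $O((\kappa/\epsilon)^{2/3}\log(\kappa/\epsilon))$ gradient evaluations. This count is independent of the dimension, and it requires neither a Metropolis correction nor bounds on third derivatives.
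\end{abstract}

\section{Introduction}

Uncertainty quantification in imaging inverse problems relies on samples from a posterior distribution $\pi\propto e^{-U}$ in very high dimension. For many models $U$ is convex, and it has a Lipschitz gradient after Moreau--Yosida smoothing. Discretisations of the overdamped Langevin diffusion are then natural samplers. Their main weakness is poor conditioning: the cost of the unadjusted Langevin algorithm (ULA) is proportional to the condition number $\kappa$.

Two integrators have been proposed to reduce this cost. The first is the explicit stabilised method SKROCK \cite{AAV18,PVZ20}. On a Gaussian target it forgets its initial condition after $O(\sqrt\kappa)$ gradient evaluations, and it performs very well in imaging experiments. Klatzer, Dobson, Altmann, Pereyra, Sanz-Serna and Zygalakis \cite{K23} emphasise that its convergence theory stops at the Gaussian case. This led them to the second integrator, the implicit midpoint Langevin algorithm (see also \cite{D26}), which contracts in $O(\sqrt\kappa)$ implicit steps for all smooth strongly log-concave targets. At the accelerated step size, however, their bound on the bias exceeds the spread of the target by a factor of order $\kappa$. Two questions remain. Is SKROCK accelerated beyond Gaussian models? If it is not, is there a comparably simple method that is both accelerated and accurate?

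In this paper we answer both questions.
\begin{enumerate}
\item SKROCK is not accelerated on the strongly log-concave class. Its stability interval on this class grows linearly with the number of stages, rather than quadratically (Theorem \ref{thm:barrier}). As a result it needs order $\kappa$ gradient evaluations however it is tuned (Corollary \ref{cor:lower}). Divergence already occurs in two dimensions with eight stages (Proposition \ref{prop:plane}).
\item A variant with randomly timed stages is accelerated on the whole class. It reaches a prescribed error per coordinate with $O(\kappa^{2/3}\log(2\kappa))$ gradient evaluations in any dimension (Theorem \ref{thm:main} and Corollary \ref{cor:upper}).
\end{enumerate}

The closest precedents for the first result are the counterexamples to acceleration of the heavy-ball method \cite{LRP16,GTD23}, recently transferred to kinetic Langevin schemes in \cite{B26,S26}. From \cite{GTD23} we take two ideas: a convex gradient can imitate a rotation on a discrete orbit, and the potential can be made quadratic near that orbit. Those works use cycles of a recursion with constant coefficients and persistent momentum. SKROCK has varying coefficients and discards its momentum after every step, and we construct orbits that escape to infinity despite these restarts. The noiseless Chebyshev iteration is studied for quadratic and nearly quadratic objectives in \cite{EVVZ21}.

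With regard to the second result, the dimension-free guarantees known to us are at least linear in $\kappa$. They include those for ULA \cite{DMM19} and for the randomised integrators of \cite{SL19,BM25}, from which we borrow the random evaluation time. Sublinear dependence on $\kappa$ has been obtained at the price of a power of the dimension, first in \cite{ACZ25}. The bounds $\tilde O(\kappa^{2/3}d^{1/3})$ of \cite{CCRZ26} and, from a warm start, $\tilde O(\kappa^{1/2}d^{1/4})$ of \cite{CCLZ26} are for high-accuracy sampling, which is a stronger requirement than ours. Subpolynomial dependence on $d$ is achieved in \cite{O26,G26}, without acceleration in $\kappa$. To our knowledge, Corollary \ref{cor:upper} is the first guarantee for this class that is both sublinear in $\kappa$ and independent of $d$. Its proof builds on the entropy method of Lu \cite{L26} for continuous-time dynamics, which was applied to exact randomised Hamiltonian Monte Carlo in \cite{MSWW26}. Our contribution is to carry out that argument on the numerical trajectory itself.

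Section \ref{sec:problem} fixes the setting, Section \ref{sec:skrock} analyses SKROCK, and Section \ref{sec:method} presents the randomised method. Section \ref{sec:conclusion} discusses limitations. All proofs are given in the Appendix.

\section{Problem Statement}\label{sec:problem}

\subsection{Log-concave models and accuracy}

Let $\mathcal F(m,L)$ be the class of potentials $U:\R^d\to\R$, in any dimension $d$, that are $m$-strongly convex and have an $L$-Lipschitz gradient. We write $\kappa=L/m$, $x_*$ for the minimiser of $U$, and $Q_n$ for the law of the $n$-th iterate of a sampler. The letters $c,C$ denote positive universal constants that may change between occurrences.

For $U\in\mathcal F(m,L)$, the target satisfies Talagrand's inequality \cite{OV00}
\begin{equation}\label{eq:T2}
W_2^2(Q,\pi)\le \frac2m\,\KL(Q|\pi)\qquad\text{for all probability measures }Q.
\end{equation}
Its root mean square distance from $x_*$ is at most $\sqrt{d/m}$. Following \cite{SL19}, we measure errors on this scale. We call a sampler, run for $n$ iterations with parameters depending only on $m,L,\epsilon$, \emph{$\epsilon$-accurate} if
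\begin{equation}\label{eq:goal}
W_2(Q_n,\pi)\le\epsilon\sqrt{d/m}
\end{equation}
for every $U\in\mathcal F(m,L)$ and every initial guess $x_0$ with $|x_0-x_*|\le\sqrt{d/m}$. In imaging terms, \eqref{eq:goal} controls the mean square error per pixel. For fixed $\epsilon$, ULA achieves it with $O(\kappa)$ gradient evaluations \cite{DMM19}.

\subsection{Sampling with SKROCK}

SKROCK discretises $dX_t=-\nabla U(X_t)dt+\sqrt2\,dW_t$ with a time step $\delta>0$, a number of stages $s\ge1$ and a damping parameter $\eta\ge0$. The customary damping is $\eta=0.05$. Let $T_j$ be the Chebyshev polynomials of the first kind, and set
\[
\omega_0=1+\frac{\eta}{s^2}=\cosh a,\qquad
\omega_1=\frac{T_s(\omega_0)}{T_s'(\omega_0)}=\frac{\sinh a}{s\tanh(sa)},\qquad
t_j=T_j(\omega_0)=\cosh(ja).
\]
Here $a\ge0$, and expressions at $a=0$ are understood as limits. Put
\[
N(x)=\omega_0x-\omega_1\delta\nabla U(x),\qquad \zeta_n=s\omega_1\sqrt{\delta/2}\;\xi_n,
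\]
where the $\xi_n$ are independent standard Gaussian vectors. The method of \cite{AAV18,PVZ20} is then $K_0=X_n$, $X_{n+1}=K_s$, with
\begin{equation}\label{eq:skrock}
\begin{aligned}
t_1K_1&=N(K_0+\zeta_n)+(2-\omega_0)\zeta_n,\\
t_{j+1}K_{j+1}&=2t_jN(K_j)-t_{j-1}K_{j-1},\qquad 1\le j<s .
\end{aligned}
\end{equation}
For $U(x)=kx^2/2$, one step multiplies the mean by
\begin{equation}\label{eq:R}
R(k)=T_s(\omega_0-\omega_1\delta k)/T_s(\omega_0).
\end{equation}
Thus $|R|\le1$ on $[0,L]$ exactly when $\delta\le\delta_{\rm lin}:=2\omega_0/(\omega_1L)$. For small $\eta$, this limit is close to $2s^2/L$.

The classical link between Chebyshev recurrences and the leapfrog method gives a useful reading of \eqref{eq:skrock}. If $\eta=0$ and $h=\sqrt{2\delta}/s$, then
\begin{equation}\label{eq:leap}
K_1=K_0+h\xi_n-\tfrac{h^2}2\nabla U(K_0+\tfrac h2\xi_n),\qquad
K_{j+1}-2K_j+K_{j-1}=-h^2\nabla U(K_j).
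\end{equation}
Apart from the shift in the first gradient, undamped SKROCK is therefore unadjusted Hamiltonian Monte Carlo. A particle starts with a Gaussian velocity and receives an impulse $-h\nabla U$ at equally spaced times. Taking $\eta>0$ adds friction.

\section{Analysis of SKROCK beyond the Gaussian case}\label{sec:skrock}

\subsection{Illustrative example: a planar target}

The polynomial in \eqref{eq:R} is bounded by one on a long real interval, but only on a thin complex neighbourhood of it. This appears harmless, because Hessians have real eigenvalues. The following example makes the method behave as though an eigenvalue were complex.

\begin{proposition}\label{prop:plane}
Let $\sigma>0$ satisfy $\omega_0+4\sigma<2$ and $|T_s(\im\sigma)|>T_s(\omega_0)$. For every $\delta>0$ there is a strongly convex $U\in C^\infty(\R^2)$ with
\[
(\omega_0-4\sigma)I\preceq\omega_1\delta\,\nabla^2U\preceq(\omega_0+4\sigma)I
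\]
such that the SKROCK iterates satisfy $|X_n|\to\infty$ almost surely from every starting point. In particular, the chain has no invariant probability measure.
\end{proposition}
\begin{proof}See Appendix \ref{app:plane}.\end{proof}

We have $T_s(\omega_0)\le\cosh\sqrt{2\eta}$ and $|T_s(\im\sigma)|\ge\sinh(s\operatorname{arsinh}\sigma)$. For $\eta=0.05$, the hypotheses therefore hold with $\sigma=1/8$ and any $s\ge8$. This covers all the stage numbers used for SKROCK in the imaging experiments of \cite{K23}. Every step $\delta\in[\frac34\delta_{\rm lin},\delta_{\rm lin}]$ then diverges on a target in $\mathcal F(L/4,L)$ whose condition number is at most $3$. For fixed $\eta$ and large $s$ one may take $\sigma=O(1/s)$, so that the condition number is $1+O(1/s)$.

\subsection{The stability limit in the strongly log-concave case}

Reducing $\delta$ by a fixed safety factor does not remove the problem. The next theorem shows that it must be reduced by a factor of order $s$.

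\begin{theorem}\label{thm:barrier}
There are universal constants $c_0,C_0>0$ such that the following hold for all $s\ge1$, $\eta\ge0$ and $\delta,L>0$.
\begin{enumerate}
\item[(i)] Suppose that $\delta L\ge C_0s$. Then there is an infinitely differentiable $U\in\mathcal F(L/C_0,L)$, in dimension at most $s$ and with $x_*=0$, that has starting points $x_0$ of arbitrarily large norm for which
\[
\mathbb P\big(|X_n|\ge2^{n-1}|x_0|\ \text{for all }n\ge0\big)\ge\tfrac12 .
\]
\item[(ii)] Suppose that $\delta L\le c_0\min(\eta,1)\,s$. Then $\sup_n\E|X_n|^2<\infty$ for every $m\in(0,L]$, every $U\in\mathcal F(m,L)$ and every starting point.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{app:unstable} and \ref{app:stable}.\end{proof}

A time of order $s/L$ is also what $s$ steps of ULA cover. This gives the following lower bound.

\begin{corollary}\label{cor:lower}
If $n$ iterations of SKROCK with parameters $(s,\eta,\delta)$ are $\frac13$-accurate on $\mathcal F(m,L)$, then the number of gradient evaluations satisfies $ns\ge 2\kappa/(3C_0)$.
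\end{corollary}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\section{Proposed method: randomised stages}\label{sec:method}

The potentials in Theorem \ref{thm:barrier}(i) exploit the fact that the evaluation points are predictable. They arrange for the quadrature errors of successive stages to have the same sign. In the notation of \eqref{eq:leap}, the energy then grows by a relative amount of order $Lh^2$ per stage.

We therefore modify \eqref{eq:leap} in three ways. First, the $j$-th impulse is applied at a uniformly distributed time in $[jh,(j+1)h]$. Second, its gradient is evaluated at a predicted point on the curved trajectory. The prediction depends only on the current position, so each impulse still preserves volume in phase space. These two changes reduce the mean relative energy growth to $O(L^2h^4)$ per stage. Third, the trajectory is stopped at a random time, as in \cite{BS17}, for which we use the triangular law of \cite{MSWW26}. Algorithm \ref{alg:main} summarises the method. An iteration uses at most $2s$ gradient evaluations.

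\begin{algorithm}[ht]
\caption{Stabilised sampler with randomised stages}\label{alg:main}
\begin{algorithmic}
\Require $h>0$, $s\ge1$ and $X_0\in\R^d$. Set $T=sh$.
\For{$n=0,1,\dots$}
\State \textbf{Draw} independently $p\sim\mathcal N(0,I_d)$, $u_0,\dots,u_{s-1}$ uniform on $[0,1]$,
\State \qquad and $t_*$ with density $2(T-t)/T^2$ on $[0,T]$
\State \textbf{Set} $x\gets X_n$, $t\gets0$
\For{$j=0,\dots,s-1$ such that $(j+u_j)h<t_*$}
\State $x\gets x+\big((j+u_j)h-t\big)p$, \quad $t\gets(j+u_j)h$
\State $p\gets p-h\nabla U\big(x-\frac12u_j^2h^2\nabla U(x)\big)$
\EndFor
\State \textbf{Set} $X_{n+1}\gets x+(t_*-t)p$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Non-asymptotic convergence analysis}

\begin{theorem}\label{thm:main}
There are universal constants $c_1,C_1>0$ with the following property. Let $U$ be convex with an $L$-Lipschitz gradient, and let $\pi$ satisfy \eqref{eq:T2} for some $m\in(0,L]$. If $L^2h^3/\sqrt m\le c_1$ and $s=\lceil2/(h\sqrt m)\rceil$, then Algorithm \ref{alg:main} satisfies
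\begin{equation}\label{eq:main}
\KL(Q_n|\pi)\le\Big(\frac9{10}\Big)^n\KL(Q_0|\pi)+C_1\,\frac{L^2h^3}{\sqrt m}\,d\qquad\text{for all }n\ge0 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The first term in \eqref{eq:main} describes convergence and the second bounds the bias. Strong convexity is used only through \eqref{eq:T2}, so $m$ may be much larger than the smallest curvature of $U$.

The proof does not compare the numerical trajectory with an exact one over the time $T\asymp m^{-1/2}$. A Gr\"onwall estimate over that time would cost a factor exponential in $\sqrt\kappa$. Instead we use volume preservation, which makes the change in relative entropy in phase space equal to the mean energy error.

\subsection{Choice of parameters}

\begin{corollary}\label{cor:upper}
Let $U\in\mathcal F(m,L)$, $0<\epsilon\le\frac12$, $|x_0-x_*|\le\sqrt{d/m}$ and $Q_0=\mathcal N(x_0,L^{-1}I_d)$. Take $h=c(\epsilon^2\sqrt m/L^2)^{1/3}$ with $c$ sufficiently small, take $s$ as in Theorem \ref{thm:main}, and let $n=\lceil10\log(4\kappa/\epsilon^2)\rceil$. Then
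\[
\KL(Q_n|\pi)\le\epsilon^2d/2,\qquad W_2(Q_n,\pi)\le\epsilon\sqrt{d/m},
\]
and the total number of gradient evaluations is at most $C(\kappa/\epsilon)^{2/3}\log(\kappa/\epsilon)$.
\end{corollary}
\begin{proof}
Smoothness and strong convexity give
$\KL(Q_0|\pi)\le U(x_0)-U(x_*)+\frac d2\log\kappa\le\kappa d$.
Each term in \eqref{eq:main} is therefore at most $\epsilon^2d/4$. The Wasserstein bound follows from \eqref{eq:T2}, and the cost bound follows from $s\le C(\kappa/\epsilon)^{2/3}$.
\end{proof}

By \eqref{eq:leap}, a trajectory of length $T$ corresponds to a Langevin step of order $T^2$. At fixed accuracy, Algorithm \ref{alg:main} thus takes steps of order $s^{3/2}/L$ on the whole class, whereas SKROCK is limited to order $s/L$.

\section{Discussion and conclusions}\label{sec:conclusion}

The Gaussian analysis of SKROCK does not predict its behaviour on the strongly log-concave class. Its stability limit on this class is linear in the number of stages, and its worst-case cost is no better than that of ULA. Randomising the stage times yields an explicit method whose cost is sublinear in $\kappa$, with controlled bias and no dependence on the dimension.

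These results have three limitations. First, the negative results are worst-case statements. Suppose that $U$ is a positive definite quadratic plus a term with bounded gradient, as in full-rank deconvolution with a smoothed total-variation prior. A SKROCK step is then a bounded perturbation of a Gaussian step, so it cannot diverge when that Gaussian step is contractive. Second, the exponent $2/3$ falls short of the Gaussian exponent $1/2$, and we do not know whether an equally simple scheme attains $1/2$ in \eqref{eq:goal}. Third, the universal constants have not been optimised, and we have not tested Algorithm \ref{alg:main} numerically.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:plane}}\label{app:plane}

\emph{The potential.} Identify $\R^2$ with $\mathbb C$. For a smooth $\pi/2$-periodic function $f$, let $\Phi_0(re^{\im\vartheta})=\frac\sigma2r^2f(\vartheta)$. Away from the origin, its Hessian in the polar frame is
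\[
\sigma\begin{pmatrix}f&f'/2\\ f'/2&f+f''/2\end{pmatrix}.
\]
For $f=\frac12\sin4\vartheta$, this matrix has norm at most $7\sigma/2$. Since $\frac12\sin4\vartheta-\sin2\vartheta=O(\vartheta^3)$, a periodic modification that is arbitrarily small in $C^2$ makes $f=\sin2\vartheta$ near $0$. Fix such an $f$ for which $N_0=\nabla\Phi_0$ is $4\sigma$-Lipschitz.

Let $\Phi$ be the convolution of $\Phi_0$ with a smooth compactly supported probability density, and define
\begin{equation}\label{eq:UPhi}
U(x)=\frac{\frac12\omega_0|x|^2-\Phi(x)}{\omega_1\delta},\qquad\text{so that}\quad N=\nabla\Phi .
\end{equation}
The stated Hessian bounds hold, and $4\sigma<2-\omega_0\le\omega_0$ gives strong convexity.

Write $X_{n+1}=\Psi(X_n,\xi_n)$ for \eqref{eq:skrock}, and let $\Psi_0$ be the same map with $N_0$ in place of $N$. The map $\Psi_0$ is Lipschitz and positively homogeneous in $(x,\xi)$. Since $N-N_0$ is bounded, so is $\Psi-\Psi_0$. In particular, $|\Psi(x,\xi)-\Psi_0(x,0)|\le B(1+|\xi|)$ for some $B<\infty$.

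\emph{Escape along the axes.} Near the positive real axis $\Phi_0=\sigma x_1x_2$, and $\Phi_0$ is invariant under multiplication by $\im$. Hence, if $y\ne0$ lies on a coordinate axis, $y'\perp y$ and $|y'|/|y|$ is small enough,
\[
N_0(y+y')=\im\sigma y-\im\sigma y' .
\]
We have $T_j(\pm\im\sigma)=(\pm\im)^j|T_j(\im\sigma)|\neq0$. By induction, the noiseless stages started at $y+y'$ satisfy
\[
t_jK_j=T_j(\im\sigma)y+T_j(-\im\sigma)y'.
\]
Indeed, each such vector is again an axis point plus an orthogonal vector, with the same ratio of lengths.

Put $\Lambda=|T_s(\im\sigma)|/t_s>1$. We conclude that there is $\rho\in(0,1)$ such that, for every axis point $y$, the image $\Psi_0(y,0)$ is an axis point of norm $\Lambda|y|$ and
\[
|\Psi_0(x,0)-\Psi_0(y,0)|=\Lambda|x-y|\qquad\text{whenever }|x-y|\le\rho|y| .
\]
Let $y_0$ be an axis point and $y_{n+1}=\Psi_0(y_n,0)$. On the event
\begin{equation}\label{eq:escape}
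|X_0-y_0|+B\sum_{k\ge0}\Lambda^{-k-1}(1+|\xi_k|)\le\rho|y_0|,
\end{equation}
induction gives $|X_n-y_n|\le\rho|y_n|$ for all $n$, so $|X_n|\to\infty$. The series in \eqref{eq:escape} is finite almost surely.

\emph{Arbitrary starting points.} The map $\zeta\mapsto N_0(\zeta)+(2-\omega_0)\zeta$ is onto, because $4\sigma<2-\omega_0$. Choose $\xi_*$ so that the first stage of $\Psi_0(0,\xi_*)$ is $K_1=1$. The recursion then gives $K_j\in\im^{j-1}(0,\infty)$, so $y_*=\Psi_0(0,\xi_*)$ is a nonzero axis point.

For $|x|\le r$ and $|\xi-t\xi_*|\le1$, the distance $|\Psi(x,\xi)-ty_*|$ is bounded independently of $t>0$. Take $t$ large and apply \eqref{eq:escape} from time one. For the event $A=\{|X_n|\to\infty\}$, this gives
\[
\inf_{|x|\le r}\mathbb P_x(A)>0\qquad\text{for every }r.
\]
By L\'evy's zero--one law, $\mathbb P_{X_n}(A)\to0$ almost surely on $A^c$. But on $A^c$ the chain visits some ball infinitely often. Hence $A^c$ has probability zero. \qed

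\subsection{Proof of Theorem \ref{thm:barrier}(i)}\label{app:unstable}

We prescribe a growing orbit and then build a potential around it. The following lemma provides the room to do so.

For an integer $q\le s/100$, put $\theta=q/s$ and consider the $2q$ frequencies
\[
\Theta=\{(2\pi l\pm\pi/3)/s:\ q\le l<2q\}.
\]
Define $w_j=(2q)^{-1/2}(\cos j\vartheta)_{\vartheta\in\Theta}\in\R^{2q}$ and $W=\operatorname{diag}(\cos\vartheta)_{\vartheta\in\Theta}$. Then
\begin{equation}\label{eq:w}
w_1=Ww_0,\qquad w_{j+1}+w_{j-1}=2Ww_j,\qquad w_s=\tfrac12w_0,\qquad |w_{j+1}-w_j|\le4\pi\theta .
\end{equation}
Let $\mathcal J$ be the set of integers in $[0.6s,0.9s]$.

\begin{lemma}\label{lem:sep}
There are universal constants $q_0\geq4$ and $\rho\in(0,1)$ such that, if $q_0\le q\le s/100$, then $\rho\le|w_i|\le1$ for $0\le i\le s$, and
\[
\sin\angle(w_i,w_j)\ge\rho\theta\qquad\text{for }j\in\mathcal J,\ 0\le i\le s,\ i\ne j .
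\]
\end{lemma}

\begin{proof}
Let $D(t)=q^{-1}\sum_{l=q}^{2q-1}e^{2\pi\im lt/s}$, and let $\|\cdot\|$ denote the distance to $\mathbb Z$. The formula $|D(t)|=|\sin(\pi qt/s)|/|q\sin(\pi t/s)|$ gives
\begin{equation}\label{eq:dirichlet}
|D(t)|\le\frac1{2q\|t/s\|},\qquad \sqrt{1-|D(t)|^2}\ge b\min(1,q\|t/s\|),
\end{equation}
with a universal $b\in(0,1)$. Moreover,
\[
\ip{w_i}{w_j}=\tfrac12\big(k(i-j)+k(i+j)\big),\qquad k(t)=\cos\Big(\frac{\pi t}{3s}\Big)\operatorname{Re}D(t).
\]
Let $0\le t\le2s$. If $q\|t/s\|\le1/8$, then $\operatorname{Re}D(t)\ge0$ and $k(t)\ge-1/2$. Otherwise $|k(t)|\le1-c$ by \eqref{eq:dirichlet}. Taking $t=2i$ proves the bounds on $|w_i|$.

Suppose first that $x:=|i-j|/s\le b/8$. Take normalised sums and differences of the two coordinates belonging to each $l$. In this orthonormal basis $w_j=M_ja_j$, where
\[
a_j=q^{-1/2}\big(\cos(2\pi lj/s),\sin(2\pi lj/s)\big)_l
\]
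and $M_j$ acts on each pair as $\operatorname{diag}(\cos\frac{\pi j}{3s},\sin\frac{\pi j}{3s})$. The $a_j$ are unit vectors with $\ip{a_i}{a_j}=\operatorname{Re}D(i-j)$. Also $M_j\succeq\frac12I$ for $j\in\mathcal J$, and $M_i-M_j$ has norm at most $2x$. Therefore, if $q\ge8/b$,
\[
\operatorname{dist}(w_i,\R w_j)\ge\tfrac b2\min(1,qx)-2x\ge\tfrac b4\min(1,qx)\ge\tfrac b4\theta .
\]

Suppose next that $x>b/8$. Then $k(i-j)$ and $k(2j)$ are $O(1/q)$, and
\[
\cos^2\angle(w_i,w_j)=\frac{(k(i-j)+k(i+j))^2}{(1+k(2i))(1+k(2j))}.
\]
If $|i+j-s|\le s/20$, then $|k(i+j)|\le0.6$ and $k(2i)=O(1/q)$. Otherwise $k(i+j)=O(1/q)$ and $1+k(2i)\ge c$. In both cases the quotient is at most $1/2$ for large $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}(i)]
Put $\lambda=\omega_1\delta L$. If $\lambda\ge3\omega_0$, take $U(x)=Lx^2/2$ on $\R$. Then $R=R(L)$ satisfies $|R|\ge T_s(2\omega_0)/T_s(\omega_0)\ge2$. Since $X_n=R^n(x_0+B\sum_{k<n}R^{-k-1}\xi_k)$ for a constant $B$, the claim holds for large $|x_0|$.

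\emph{Parameters.} Now let $\lambda<3\omega_0$. The constant $C_0$ will be taken sufficiently large. We have
\[
\lambda=\frac{\delta L}{s}\,\frac{\sinh a}{\tanh(sa)}\ge C_0\max(\sinh a,1/s).
\]
It follows that $\tanh a\le3/C_0$, so $a\le1$ and $\lambda<5$. Set
\[
q=\lfloor s\sqrt\lambda/300\rfloor,\qquad \alpha=s^{-1}\log(4t_s).
\]
Since $s^2\lambda\ge C_0$, we have $q_0\le q\le s/100$ and $\sqrt\lambda/600\le\theta\le\sqrt\lambda/300$. Also
\begin{equation}\label{eq:alpha}
a\le\alpha\le3\max(a,1/s)\le C\theta^2/C_0 .
\end{equation}

\emph{The orbit.} Fix a smooth function $\varphi$ that equals $0$ on $(-\infty,0.7]$ and $1$ on $[0.8,\infty)$. Let $b_j=\exp(s\alpha\varphi(j/s))$ and
\[
x_{n,j}=2^n\frac{b_j}{t_j}w_j,\qquad n\ge0,\quad0\le j\le s .
\]
Since $b_s=4t_s$, \eqref{eq:w} gives $x_{n,s}=x_{n+1,0}$. For $1\le j<s$, define $e_j$ by
\[
2e_j=\Big(\frac{b_{j+1}}{b_j}-1\Big)w_{j+1}+\Big(\frac{b_{j-1}}{b_j}-1\Big)w_{j-1},
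\]
and put $e_0=0$. Then $e_j=0$ unless $j\in\mathcal J$. The first and second differences of $\log b_j$ are $O(\alpha)$ and $O(\alpha/s)$, respectively. Hence
\begin{equation}\label{eq:e}
|e_j|\le C\big(\alpha|w_{j+1}-w_{j-1}|+\alpha/s+\alpha^2\big)\le C\alpha\theta .
\end{equation}
By \eqref{eq:w}, the points $x_{n,j}$ solve \eqref{eq:skrock} with $\zeta_n=0$ provided that
\begin{equation}\label{eq:interp}
N(x_{n,j})=Wx_{n,j}+2^n(b_j/t_j)e_j,\qquad 0\le j<s .
\end{equation}

\emph{The potential.} For $0\le j<s$, let $B_{n,j}$ be the ball with centre $x_{n,j}$ and radius $r_{n,j}=\rho\theta|x_{n,j}|/4$. A ball with $j\in\mathcal J$ meets none of the other balls. For different second indices this follows from Lemma \ref{lem:sep}. For equal second indices, the norms of the centres differ by a factor of at least two.

Fix a smooth $\chi$ supported in the unit ball and equal to one on the ball of radius $1/2$. Define $U$ by \eqref{eq:UPhi} with
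\[
\Phi(x)=\tfrac12\ip{x}{Wx}+\sum_{n\ge0}\sum_{j\in\mathcal J}\chi\Big(\frac{x-x_{n,j}}{r_{n,j}}\Big)\,2^n\frac{b_j}{t_j}\ip{e_j}{x-x_{n,j}} .
\]
The sum is locally finite, \eqref{eq:interp} holds, and $\nabla U(0)=0$. By disjointness, \eqref{eq:e} and \eqref{eq:alpha}, the norm of $\nabla^2\Phi-W$ is at most
\[
C\max_j|e_j|/\theta\le C\alpha\le\theta^2.
\]
The frequencies lie in $[6\theta,4\pi\theta]$, and $\omega_0-1\le a^2\le\theta^2$. The spectrum of $\omega_0I-W$ therefore lies in $[17\theta^2,80\theta^2]$. Thus $10\theta^2I\preceq\omega_1\delta\nabla^2U\preceq100\theta^2I$, and so $U\in\mathcal F(L/36000,L)\subset\mathcal F(L/C_0,L)$.

\emph{The noise.} Start at $x_0=x_{n_0,0}$. Within distance $r_{n,j}/2$ of each orbit point, $\nabla^2\Phi=W$. As long as the evaluation points stay in these smaller balls, their deviations from the orbit follow SKROCK for a quadratic potential. Its amplification factors are $\cos(s\vartheta)/t_s=1/(2t_s)$. All deviations during iteration $n$ are then at most $B\sum_{k\le n}|\xi_k|$, with $B$ independent of $n$ and $n_0$.

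The available radii are at least $r2^{n_0+n}$ for some fixed $r\in(0,\frac12)$. By induction, the chain stays in the smaller balls for all time on the event
\[
B\sum_{k\ge0}2^{-k}|\xi_k|\le r2^{n_0}.
\]
On this event $|X_n|\ge2^{n-1}|x_0|$ for all $n$. Its probability tends to one as $n_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}(ii)}\label{app:stable}

The hypothesis forces $\eta>0$. Normalise $\min U=0$, and put $\tau=\omega_1\delta/\omega_0$ and $z=\tau L$. We shall prove that the noiseless step from $K_0=x$ satisfies
\begin{equation}\label{eq:descent}
U(K_s)\le U(x)-z\tau|\nabla U(x)|^2\le(1-2z\tau m)U(x).
\end{equation}
This suffices. The function $\sqrt U$ is Lipschitz, because $|\nabla U|^2\le2LU$, and the step is Lipschitz in $\xi_n$ uniformly in $X_n$. Hence
\[
\|\sqrt{U(X_{n+1})}\|_{L^2}\le\sqrt{1-2z\tau m}\,\|\sqrt{U(X_n)}\|_{L^2}+B
\]
for some $B<\infty$. Strong convexity then bounds the second moments.

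\emph{Energy balance.} Let $v_j=K_j-K_{j-1}$, $g_j=\nabla U(K_j)$ and $\gamma_j=\tanh a\tanh(ja)$. We may assume $g_0\ne0$. Since $t_{j\pm1}=\omega_0t_j(1\pm\gamma_j)$, the noiseless recursion is
\begin{equation}\label{eq:friction}
v_1=-\tau g_0,\qquad (1+\gamma_j)v_{j+1}=(1-\gamma_j)v_j-2\tau g_j .
\end{equation}

Let $\varepsilon>0$ be a small universal constant, and set
\[
c_0=\varepsilon/4,\qquad \ell=\min(s,\lceil1/a\rceil),\qquad J=\lceil\varepsilon\ell\rceil.
\]
From $t_s\ge1+\eta$ we get $\tanh^2(sa)\ge\frac34\min(\eta,1)$. Also $\gamma_\ell\ge\frac34\gamma_s$. The hypothesis therefore gives
\[
z=\frac{\delta L}s\frac{\tanh a}{\tanh(sa)}\le\frac\varepsilon2\gamma_\ell .
\]
Since $\tanh$ is increasing and concave on $[0,\infty)$, it follows that $\gamma_j\ge2z$ for $j\ge J$.

Let $k_j=|v_j|^2/(4\tau)$ and $E_j=U(K_j)+k_j$. Take the inner product of \eqref{eq:friction} with $v_{j+1}$, and use $U(K_{j+1})\le U(K_j)+\ip{g_j}{v_{j+1}}+\frac L2|v_{j+1}|^2$. This gives
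\begin{equation}\label{eq:energy}
E_1\le U(x)-\tfrac\tau4|g_0|^2,\qquad E_{j+1}-E_j\le2(z-\gamma_j)k_{j+1}\quad(j\ge1).
\end{equation}
So $E_j$ is non-increasing for $j\ge J$. If $J=1$, then \eqref{eq:descent} follows.

\emph{The first $J$ stages.} Suppose $J>1$. Then $J\le2\varepsilon\ell$, $\gamma_j\le a\le2/\ell$ and $zJ\le2\varepsilon^2$. Let $y$ minimise $U$ among $K_1,\dots,K_J$, and put $\Delta=U(x)-U(y)\ge\frac\tau4|g_0|^2$. By \eqref{eq:energy}, $\max_{j\le J}k_j\le\Delta+2zJ\max_{j\le J}k_j$. Hence
\[
\max_{j\le J}k_j\le2\Delta,\qquad E_J\le U(x)+4zJ\Delta .
\]

\emph{The remaining stages.} We claim that $E_\ell\le U(x)-4zJ\Delta$, which implies \eqref{eq:descent}. Suppose otherwise. Then $E_j\ge U(y)+\Delta/2$ for $J\le j\le\ell$, and \eqref{eq:energy} gives $\sum_{J<j\le\ell}k_j\le4J\Delta$. Consequently
\[
\sum_{j\le\ell}k_j\le12\varepsilon\ell\Delta,\qquad V:=\sum_{j\le\ell}|v_j|^2\le48\varepsilon\tau\ell\Delta,\qquad |K_j-y|\le\sqrt{\ell V}\quad(j\le\ell).
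\]
Choose an integer $p\in(\ell/2,\ell]$ with $|v_p|^2\le2V/\ell$. By convexity and \eqref{eq:friction},
\[
\big(\tfrac14-13\varepsilon\big)\ell\Delta\le\sum_{j=J}^{p-1}\big(U(K_j)-U(y)\big)
\le\frac1{2\tau}\sum_{j=J}^{p-1}\ip{v_j-v_{j+1}-\gamma_j(v_j+v_{j+1})}{K_j-y}.
\]
In the last sum, the terms containing $\gamma_j$ contribute at most $4V$. Summation by parts turns the others into
\[
\ip{v_J}{K_J-y}-\ip{v_p}{K_{p-1}-y}+\sum_{J<j<p}|v_j|^2\le\sqrt{8\tau\Delta\,\ell V}+3V .
\]
We obtain $\frac14-13\varepsilon\le C\sqrt\varepsilon$, which is false for small $\varepsilon$. \qed

\subsection{Proof of Corollary \ref{cor:lower}}\label{app:lower}

Take $U(x)=mx^2/2$ on $\R$ and $x_0=m^{-1/2}$. Comparing means in \eqref{eq:goal} gives $|R(m)|^n\le1/3$. In particular, $n\ge1$ and $\omega_1\delta m\le2\omega_0$. Since $|T_s'|\le T_s'(\omega_0)$ on $[-\omega_0,\omega_0]$, we have $R(m)\ge1-\delta m$. It follows that $n\delta m\ge2/3$. This proves the claim if $\delta L<C_0s$. The claim is also immediate if $\kappa<C_0$.

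In the remaining case, take $U$ and a distant $x_0$ from Theorem \ref{thm:barrier}(i). Append independent Gaussian coordinates of curvature $L$, started at zero, to reach dimension $d=\lceil m|x_0|^2\rceil$. The recursion acts separately on the two blocks. Projecting on the first block gives, for every $n$,
\[
W_2(Q_n,\pi)\ge|x_0|/\sqrt8-\sqrt{s/m}.
\]
For large $|x_0|$ this exceeds $\frac13\sqrt{d/m}$, so this case cannot occur. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We use two auxiliary lemmas. The first concerns the motion between impulses, and the second concerns a single stage. Normalise $\min U=0$, and write
\[
H(x,p)=U(x)+\tfrac12|p|^2,\qquad \mathcal N=\mathcal N(0,I_d),\qquad \pi(U)=\int U\,d\pi.
\]
We denote differential entropy by $\ent$ and mutual information by $I$.

We use the following standard facts about quadratic optimal transport between laws with finite second moments \cite[Theorem 2.12]{V03}. An absolutely continuous law is transported optimally by the gradient of a convex function. Conversely, a coupling supported on the subdifferential of a convex function is optimal.

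We also use the symmetrised Talagrand inequality of Fathi \cite{F18}. It states that, if $\mu$ is centred and $\nu$ is any probability measure on $\R^d$, then
\[
W_2^2(\mu,\nu)\le2\KL(\mu|\mathcal N)+2\KL(\nu|\mathcal N).
\]
Expanding both sides shows that every optimally coupled square-integrable pair $(Y,Z)$ with $\E Y=0$ satisfies
\begin{equation}\label{eq:fathi}
\E\ip YZ\ge\ent(Y)+\ent(Z)-\lambda_d,\qquad \lambda_d=2\log\int_{\R^d}e^{-|p|^2/2}dp .
\end{equation}

The next lemma is a form, for straight-line motion, of the inequality behind \cite{L26,MSWW26}. We give a proof that needs no regularity of the densities or of the transport map.

\begin{lemma}\label{lem:flight}
Let $(X,P)$ be square integrable, with $\mathcal E=\KL(\operatorname{law}(X,P)|\pi\otimes\mathcal N)<\infty$. Put
\[
F=\KL(\operatorname{law}X|\pi),\qquad w(t)=\tfrac12W_2^2(\operatorname{law}(X+tP),\pi).
\]
Let $Z\sim\pi$ be the image of $X$ under the optimal map. Then, as $t\to0$,
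\[
w(t)\le w(0)+t\,\E\ip{X-Z}P+\frac{t^2}2\big[2\mathcal E-3F+\E U(X)-\pi(U)\big]+o(t^2).
\]
\end{lemma}

\begin{proof}
Replacing $P$ by $-P$ if necessary, we may take $t>0$. The assumptions imply that $\ent(X)$ and $\ent(P|X)$ are finite. Let
\[
\bar P=\E[P|X],\qquad \tilde P=P-\bar P,\qquad Y_r=X+t\bar P+r\tilde P\quad(0\le r\le t).
\]
Let $M(r)=\sup\E\ip{Y_r}{Z'}$, where the supremum is over all couplings of $(X,P)$ with $Z'\sim\pi$. The function $M$ is convex and Lipschitz. For $r>0$, the vector $Y_r$ has a density, so the supremum is attained at $Z_r=\nabla\phi_r(Y_r)$ with $\phi_r$ convex. Hence $M'(r)=\E\ip{\tilde P}{Z_r}$ for almost every $r$.

Conditionally on $X$, the vector $\tilde P$ is centred, and $Z_r/r$ is the gradient of a convex function evaluated at $\tilde P$. Applying \eqref{eq:fathi} conditionally and averaging, we obtain
\[
M'(r)/r\ge\ent(P|X)+\ent(Z_r|X)-d\log r-\lambda_d .
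\]
The data processing inequality $I(X;Z_r)\le I(X;Y_r)$ reads
\[
\ent(\pi)-\ent(Z_r|X)\le\ent(Y_r)-\ent(P|X)-d\log r .
\]
As $t\to0$, we have $Y_r\to X$ in $L^2$ uniformly in $r\le t$. Lower semicontinuity of $\KL(\cdot|\mathcal N)$ therefore gives $\ent(Y_r)\le\ent(X)+o(1)$ uniformly in $r$. Combining these bounds,
\[
M'(r)\ge r\,(B-o(1)),\qquad B=2\ent(P|X)-\lambda_d+\ent(\pi)-\ent(X).
\]

Since $Z$ is a function of $X$, we have $M(0)\ge\E\ip{X+t\bar P}Z=\E\ip{X+tP}Z$. Integrating in $r$ gives
\[
w(t)=\tfrac12\E|X+tP|^2+\tfrac12\E|Z|^2-M(t)\le w(0)+t\,\E\ip{X-Z}P+\tfrac{t^2}2(\E|P|^2-B)+o(t^2).
\]
The lemma now follows from the identities
\[
\E|P|^2-2\ent(P|X)+\lambda_d=2(\mathcal E-F),\qquad \ent(X)-\ent(\pi)=\E U(X)-\pi(U)-F.\qedhere
\]
\end{proof}

Now consider one stage of Algorithm \ref{alg:main}, started at $(x,p)$ and with $u$ uniform on $[0,1]$. Its state at time $rh$, for $0\le r\le1$, is
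\[
x_r=x+rhp-h^2(r-u)_+G,\qquad p_r=p-h\mathbf 1_{\{u<r\}}G,
\]
where $G=\nabla U(\hat x)$, $\hat x=x_u-\frac12u^2h^2\nabla U(x_u)$ and $x_u=x+uhp$. Write $H=H(x,p)$ and $H_r=H(x_r,p_r)$.

\begin{lemma}\label{lem:stage}
Let $z=Lh^2\le1$. For every $k\ge1$ and $y\in\R^d$,
\begin{gather}
\E_uH_1\le(1+Cz^2)H,\label{eq:a}\\
\E_u\Big[\int_0^1(k-r)\big(2(H_r-H)+U(x_r)\big)dr-(k-u)U(x_u)\Big]\le C(kz^{3/2}+z)H,\label{eq:b}\\
\ip G{x_u-y}\ge U(x_u)-U(y)-Cz^2H .\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
Rescaling space and time, we may assume $L=1$, so that $z=h^2$. Then $|p|,|\nabla U(x)|\le\sqrt{2H}$. In this proof, $O(h^l)$ denotes a vector of norm at most $Ch^l\sqrt H$, or a scalar of modulus at most $Ch^lH$.

Let $(q_r,v_r)$ be the exact Hamiltonian trajectory from $(x,p)$ at time $rh$, and let $f(r)=\nabla U(q_r)$. Then
\[
f(r)=f(0)+O(h),\qquad q_r=x+rhp-\tfrac12r^2h^2f(0)+O(h^3).
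\]
Hence $\hat x=q_u+O(h^3)$ and $G=f(u)+O(h^3)$. The exact endpoint is
\[
q_1=x+hp-h^2\int_0^1(1-r)f(r)dr,\qquad v_1=p-h\int_0^1f(r)dr.
\]
So the error $(x_1,p_1)-(q_1,v_1)$ is $O(h^2)$, and its mean is $O(h^4)$. The Hamiltonian has a $1$-Lipschitz gradient. At $(q_1,v_1)$ its value is $H$ and its gradient is $O(1)$. This proves \eqref{eq:a}.

For \eqref{eq:b}, let $\psi(r)=U(x+rhp)$ and $A=h^2|\nabla U(x)|^2$. Since $G=\nabla U(x_u)+O(h^2)$,
\begin{align*}
U(x_r)&=\psi(r)-A(r-u)_++O(h^3),\\
\tfrac12|p_r|^2-\tfrac12|p|^2&=\mathbf 1_{\{u<r\}}\big(-\psi'(u)+A/2\big)+O(h^3).
\end{align*}
Averaging over $u$ gives
\[
\E_uU(x_r)=\psi(r)-\tfrac12Ar^2+O(h^3),\qquad \E_uH_r-H=\tfrac12Ar(1-r)+O(h^3).
\]
As $U(x_u)=\psi(u)$, the terms involving $\psi$ cancel in \eqref{eq:b}. Its left side is therefore
\[
A\int_0^1(k-r)\big(r-\tfrac32r^2\big)dr+kO(h^3)=\frac A{24}+kO(h^3),
\]
which proves \eqref{eq:b}.

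Finally, convexity and smoothness give
\[
U(y)\ge U(\hat x)+\ip G{y-\hat x},\qquad U(x_u)\le U(\hat x)+\ip G{x_u-\hat x}+\tfrac12|x_u-\hat x|^2.
\]
Subtracting these inequalities and using $x_u-\hat x=O(h^2)$ proves \eqref{eq:c}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $z=Lh^2$ and $\beta=L^2h^3/\sqrt m=\sqrt\kappa\,z^{3/2}$. Taking $c_1\le1$, we have
\begin{equation}\label{eq:scales}
z\le1,\qquad T^2\ge4/m,\qquad z/s\le z^{3/2}\le sz^2\le3\beta .
\end{equation}
We may assume $\KL(Q_0|\pi)<\infty$. Consider one iteration, started from a law with finite relative entropy $F_0$. By \eqref{eq:T2}, this law has finite second moments.

\emph{Step 1: fixed impulse times.} Fix $\mathbf u=(u_0,\dots,u_{s-1})\in(0,1)^s$. Let $(X(t),P(t))$, $0\le t\le T$, be the trajectory of the algorithm, continued beyond $t_*$. In this step, expectations are over the initial position and velocity only. Define
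\[
\mathcal E(t)=\KL(\operatorname{law}(X(t),P(t))|\pi\otimes\mathcal N),\quad
F(t)=\KL(\operatorname{law}X(t)|\pi),\quad
w(t)=\tfrac12W_2^2(\operatorname{law}X(t),\pi).
\]
The flights and the impulses are Lipschitz shears of $\R^{2d}$. They preserve Lebesgue measure, and hence the joint entropy. Since $\mathcal E(0)=F_0$,
\begin{equation}\label{eq:free}
\mathcal E(t)=F_0+\E H(X(t),P(t))-\E H(X(0),P(0)).
\end{equation}

On each flight, $w(t)-\frac12t^2\E|P|^2$ is an infimum of affine functions of $t$, indexed by the couplings with $\pi$. It is therefore the restriction of a finite concave function on $\R$. Thus $w''$ is a finite measure on $(0,T)$, and its singular part is non-positive between impulses. Its density is almost everywhere the limit of the symmetric second difference quotients. By Lemma \ref{lem:flight}, this density is at most
\[
2\mathcal E(t)-3F(t)+\E U(X(t))-\pi(U).
\]

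At the impulse time $\tau_j=(j+u_j)h$, let $Z\sim\pi$ be optimally coupled with $X(\tau_j)$. Use this same $Z$ to bound $w$ from above on both sides of $\tau_j$, and apply \eqref{eq:c} with $y=Z$. This gives
\[
w'(\tau_j+)-w'(\tau_j-)\le-h\,\E\ip G{X(\tau_j)-Z}\le-h\big[\E U(X(\tau_j))-\pi(U)-Cz^2\mathcal H_j\big],
\]
where $\mathcal H_j=\E H(X(jh),P(jh))$. In the same way $w'(0+)\le0$, because $P(0)$ is centred and independent of $X(0)$. Taylor's formula and $w(T)\ge0$ now yield
\begin{equation}\label{eq:taylor}
\begin{aligned}
0\le w(0)&+\int_0^T(T-t)\big[2\mathcal E(t)-3F(t)+\E U(X(t))-\pi(U)\big]dt\\
&-h\sum_{j=0}^{s-1}(T-\tau_j)\big[\E U(X(\tau_j))-\pi(U)-Cz^2\mathcal H_j\big].
\end{aligned}
\end{equation}

\emph{Step 2: averaging.} The variable $u_j$ is independent of the state at time $jh$. By \eqref{eq:a} and \eqref{eq:scales}, if $c_1$ is small,
\begin{equation}\label{eq:heat}
\E_{\mathbf u}\mathcal H_j\le(1+Cz^2)^j\mathcal H_0\le(1+C\beta)\mathcal H_0\le2\mathcal H_0 .
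\end{equation}
Average \eqref{eq:taylor} over $\mathbf u$. The terms containing $\pi(U)$ cancel, because $\tau_j$ is uniform on $[jh,(j+1)h]$. On that interval, \eqref{eq:free} can be written as
\[
\mathcal E(t)=F_0+(\mathcal H_j-\mathcal H_0)+\big(\E H(X(t),P(t))-\mathcal H_j\big).
\]
The second term is controlled by \eqref{eq:heat}. The third term, together with the two potential terms in \eqref{eq:taylor}, gives $h^2$ times the expectation of the left side of \eqref{eq:b} with $k=s-j$. Summing over $j$ and dividing by $T^2/2$, we obtain
\[
3\,\E_{\mathbf u,t_*}F(t_*)\le\frac{2w(0)}{T^2}+2F_0+C\big(\beta+z^{3/2}+z/s\big)\mathcal H_0\le\frac52F_0+C\beta\mathcal H_0 .
\]
The last inequality uses \eqref{eq:scales} and the bound $w(0)\le F_0/m$ from \eqref{eq:T2}.

\emph{Step 3: the recursion.} Convexity gives $U(\frac12(x+x_*))\le\frac12U(x)$, so that $\int e^{-U/2}\le2^d\int e^{-U}$. By the variational formula for relative entropy,
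\[
\tfrac12\E U(X(0))\le F_0+\log\int e^{U/2}d\pi\le F_0+d\log2 .
\]
Hence $\mathcal H_0\le2F_0+2d$. The law of the next iterate is the mixture of the laws of $X(t_*)$ over $(\mathbf u,t_*)$. Convexity of relative entropy therefore gives
\[
\KL(Q_{n+1}|\pi)\le\big(\tfrac56+C\beta\big)\KL(Q_n|\pi)+C\beta d .
\]
Choose $c_1$ so that $\frac56+Cc_1\le\frac9{10}$. Iterating proves \eqref{eq:main}.
\end{proof}

\end{document}
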